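# Memory (or Time) Efficient Sequential Monte Carlo: A Worst-Case Square-Root Law for Online Black-Box Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Particle SMC (Jun & Bouchard-Côté, 2014) stores $K$ particles and replays random seeds to simulate $N\gg K$ particles per generation. We ask how many ordinary particles such a budget can be worth. Consider any online algorithm that accesses the model as a black box, carries $S$ bits between generations, and makes $N\ge S$ model calls per generation. We prove that on some model it is less accurate than standard SMC with $O(\sqrt{SN})$ particles. This holds even if it replays seeds, revisits all past data, and computes without limit. The hard models have finitely many states and weights in $\{1,2\}$.

The bound is tight up to logarithmic factors in a wide range. Over $R$ generations, and for $K\le N\lesssim K^3/\log^2(NR)$, we reproduce with high probability the output of standard SMC with $\sqrt{KN}$ particles. The algorithm uses $O(K)$ states and words of memory and $O(N)$ calls per generation. It assumes an ideal random-access source of seeds and positive weights in floating-point range, but no mixing condition.

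## 1. Introduction

Sequential Monte Carlo (SMC) with $n$ particles needs order $n$ time per generation and order $n$ memory. When memory is the scarcer resource, one would like to pay in time instead. Implicit Particle SMC (IPSMC), due to Jun & Bouchard-Côté (2014), does this. It streams through $N$ proposals, retains only summary statistics, and then recreates $K$ survivors from their seeds. Its memory does not grow with $N$. Its authors end by asking about the regime where $N$ grows while memory stays fixed.

In the worst case, IPSMC is worth only $O(K)$ ordinary particles, because every generation is reduced to $K$ samples. This is a property of one algorithm, and it leaves the main question open. Another algorithm could replay many generations, store sketches in place of particles, or abandon particles altogether. Could it have the accuracy of $N$ particles in about $N$ time and much less memory?

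We show that in online black-box filtering it cannot. The best worst-case guarantee is governed by the geometric mean of memory and time.

Our main result is the lower bound (Proposition 1). For every $N\ge S$ we construct a family of models on which standard SMC has mean squared error at most $144/n$, for all $n$ and at all times. On some member of the family, any algorithm with $S$ bits and $N$ calls per generation has average error $\Omega(1/\sqrt{SN})$. Matching $n$ particles therefore requires
$$
\text{memory}\times\text{time per generation}=\Omega(n^2).
$$

Our second result is an algorithm that attains this product up to logarithmic factors (Proposition 3). It needs room for slightly more than $\sqrt n$ particles, an ideal source of seeds, and weights in floating-point range. It reproduces the output of standard SMC itself, with high probability. Beyond that minimum number of stored particles, the size of a particle does not enter the tradeoff.

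Several ingredients of the algorithm have precedents. Jun et al. (2012) reconstruct particles from seeds along the genealogy. Chopin et al. (2015) use seeds to recover past generations, while holding a full generation in memory. Grassberger (1997) explores a branching population depth first, and Paige et al. (2014) run arbitrarily many particles through a data set in bounded memory. Miasojedow et al. (2017) use Poisson offspring so that families can evolve independently. Jacob et al. (2015) bound the size of the ancestral tree for weights bounded above and below. Koskela et al. (2024) study genealogies under rapid mixing and explain the dependence caused by inherited fitness. We need to control the dead branches as well as the ancestral tree, and we do so without mixing.

The closest lower bound we know is that of Golowich et al. (2026), who show that myopic particle methods need a number of particles nearly logarithmic in the horizon. To our knowledge, no earlier bound trades memory against simulator calls for arbitrary online filters. Our proof views one generation as a query to a systematic data structure (Gál & Miltersen, 2007). It uses the familiar device of summing over memory contents. It also uses a second-moment form of the rectangle bound for Gap-Hamming distance (Chakrabarti & Regev, 2012; Vidick, 2012; Sherstov, 2012). Balasubramanian et al. (2026) likewise use rectangles to bound the mean squared error of inner product estimates. We prove the versions that we need.

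## 2. Background

**Models.** A model has a fixed initial state $x_0$ and, for each generation $r\ge1$, a simulator $F_r$ and a weight function $w_r>0$. Independent uniform seeds $\xi_r$ define a Markov chain $X_r=F_r(X_{r-1},\xi_r)$. The targets are
$$
\pi_r(f)=\frac{\gamma_r(f)}{\gamma_r(1)},\qquad \gamma_r(f)=\mathbb E\Big[f(X_r)\prod_{p\le r}w_p(X_p)\Big].
$$
Both $F_r$ and $w_r$ may depend on the data received up to time $r$. We wish to estimate $\pi_r(\phi)$ for a known test function with $|\phi|\le1$. Throughout, *error* means mean squared error.

**Standard SMC.** Each of the $n$ particles $x_{r,i}$ independently picks a parent in generation $r-1$ with probability proportional to its weight. It then applies $F_r$ with a fresh seed. Generation $0$ is the single particle $x_0$, with weight $1$. The estimate is $\pi_{r,n}(\phi)=\sum_i\bar w_{r,i}\phi(x_{r,i})$, where $\bar w_{r,i}$ are the normalized weights.

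**IPSMC.** This method expands $K$ particles to $N$ proposals and contracts them back to $K$ by multinomial resampling. To see the effect of the contraction, let $X_1$ be a fair sign, $X_2=X_1$, $\phi(x)=x$, and let all weights equal $1$. At generation $2$, IPSMC has error at least $1/K$ for every $N$, while standard SMC has error at most $2/n$.

**Online algorithms.** In generation $r$, an online algorithm may evaluate $F_p$ or $w_p$ at any arguments, for any $p\le r$. Each evaluation is a *call*. The algorithm then outputs an estimate in $[-1,1]$ and passes a string of $S$ bits to generation $r+1$.

It knows $r$, and it has free random access to a read-only random tape that is the same in all generations. This tape models replayable seeds. In the lower bound, computation and scratch space within a generation are also free. The algorithm may be tailored to the family of models, but it learns which member it faces only through calls.

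## 3. A lower bound

We first explain the idea, and then turn it into a family of models.

### 3.1. Hidden signs

Suppose that the targets depend on $m$ hidden signs $\theta_1,\dots,\theta_m$. Each new observation supplies a random sign vector $\chi$, and the quantity to estimate is proportional to $\langle\theta,\chi\rangle$. An algorithm with far fewer than $m$ bits cannot remember $\theta$. We will show that it must then rediscover a constant fraction of the signs for every new $\chi$.

We hide each sign in one of $L^2$ places, spread over $L$ generations. Standard SMC with order $L$ particles per sign searches these places once, at a cost of order $mL$ per generation. Its population then retains the answer. The algorithm with little memory pays order $mL^2$ in each generation. With $S\asymp m$ and $N\asymp mL^2$, it loses to $n\asymp mL\asymp\sqrt{SN}$ particles.

### 3.2. The hard models

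Fix $m\ge1$ and a power of two $L\ge2$. Time is divided into *epochs* of $3L$ generations, with local time $t=1,\dots,3L$. Each epoch has its own parameters:

- for each $u\in[m]$, a sign $\theta_u$ and a *location* $(t_u,v_u)\in\{2,\dots,L+1\}\times[L]$;
- for each generation $r$ with $t>2L$, a vector $\chi_r\in\{\pm1\}^m$.

A state is a tuple $(u,s,c,o)$. It consists of a label $u\in[m]$, a sign $s$, a counter $c\in\{0,\dots,\log_2L\}$, and an output $o\in\{0,\pm L^{-1/2}\}$. The test function is $\phi=o$. The weight is $2$ if $c>0$, and $1$ otherwise. The simulator works as follows.

**Restart ($t=1$).** Ignore the previous state, draw $(u,s)$ uniformly, and set $c=o=0$. For the rest of the epoch $(u,s)$ stays fixed, and each step replaces $c$ by $\max(c-1,0)$ unless the next rule applies.

**Search ($2\le t\le L+1$).** Draw $v$ uniformly from $[L]$. If $(s,t,v)=(\theta_u,t_u,v_u)$, set $c=\log_2L$.

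**Readout ($t>2L$).** Set $o=s\chi_r(u)/\sqrt L$.

A path with $s=\theta_u$ hits its location with probability $1/L$. It then collects a total weight of $L$ before readout begins. Its mean total weight is thus $2-1/L$, against $1$ for a path with $s=-\theta_u$. In a readout generation, therefore,
$$
\pi_r(\phi)=\frac{L-1}{3L-1}\cdot\frac{\langle\theta,\chi_r\rangle}{m\sqrt L},\qquad \frac{L-1}{3L-1}\ge\frac15. \tag{1}
$$

### 3.3. Accuracy of the estimators

Let $c_0=5\cdot10^{-8}$. We have not optimized constants.

**Proposition 1.** *Let $N\ge S\ge1$ and $R\ge48\sqrt{N/S}$ be integers. Consider the models above with $m=800S$ and $8\sqrt{N/S}\le L<16\sqrt{N/S}$.*

*(a) On every such model, standard SMC has error at most $144/n$, for all $n$ and all $r$.*

*(b) Suppose that an online algorithm carries $S$ bits and, on each of these models, makes at most $NR$ calls in expectation during generations $1,\dots,R$. Then on one of the models its estimates $\hat\phi_r$ satisfy*
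$$
\frac1R\sum_{r=1}^R\mathbb E\big(\hat\phi_r-\pi_r(\phi)\big)^2\ \ge\ \frac{c_0}{\sqrt{SN}}.
$$

The proof is in Sections A and B of the Supplement. If the algorithm's average error is within a factor $A$ of that of standard SMC on all these models, it follows that $SN=\Omega(n^2/A^2)$.

The family depends on $S$ and $N$. Interleaving epochs of all sizes removes this dependence.

**Corollary 2.** *Fix a countable collection of online algorithms, such as those given by finite programs. There is a single model, with countably many states and weights in $\{1,2\}$, that has both of the following properties.*

*(a) Standard SMC has error at most $144/n$ for all $n$ and $r$.*

*(b) For all $N\ge S\ge1$, every algorithm in the collection that carries $S$ bits and is limited to $N$ calls per generation has*
$$
\limsup_{r\to\infty}\mathbb E\big(\hat\phi_r-\pi_r(\phi)\big)^2\ge c_0/\sqrt{SN}.
$$

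This limits the fixed-memory asymptotics proposed by Jun & Bouchard-Côté. On this model, standard SMC has time-uniform root mean squared error $O(n^{-1/2})$. With memory fixed, no such algorithm has a time-uniform rate better than $N^{-1/4}$.

## 4. A matching algorithm

We now run standard SMC with $n$ particles without ever storing a whole generation. Sections 4.1 and 4.2 give a version that suffices for small states. Section 4.3 adds a device for large states, such as Rao-Blackwellized particles.

There are two memory parameters, $K\le J\le n$. The first controls the number of stored states, and the second the number of stored words. A *word* has $O(b)$ bits, where $n,R\le2^b$. Let $\ell$ and $d$ be the powers of two with
$$
n/K\le\ell<2n/K,\qquad n/J\le d<2n/J.
$$

### 4.1. Resampling by thresholds

Each particle carries a random key of $5b$ bits. For each generation and key, the tape holds an independent *record*. It consists of the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process, together with a fresh seed $\xi_j$ and key $\kappa_j$ for each arrival.

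Given a threshold $\tau_r$, a particle of generation $r$ with state $x$ has the children
$$
\big(F_{r+1}(x,\xi_j),\kappa_j\big)\quad\text{for all $j$ with }\Gamma_j/w_r(x)\le\tau_r. \tag{2}
$$
Suppose that the keys in generation $r$ are distinct. The pooled times $\Gamma_j/w_r(x)$ then form a Poisson process $T_1<T_2<\cdots$ whose rate is the total weight $s_r$. The owners of its arrivals are independent draws from the normalized weights. Any $\tau_r\in[T_n,T_{n+1})$ therefore gives exactly a step of standard SMC. We choose $\tau_r$ from the grid
$$
\mathcal G=\{\exp(j2^{-4b}):j\in\mathbb Z,\ |j|\le2^{5b+1}\},\qquad|\mathcal G|\le2^{8b},
$$
so that it fits in a word. Once the thresholds are known, a particle's descendants can be recreated without reference to any other particle.

### 4.2. Streaming from checkpoints

After generation $r$, call a particle *live* if it belongs to generation $r$ or has a descendant there. Its *lag* is $r$ minus its generation.

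Let $q=\ell\max(0,\lfloor r/\ell\rfloor-1)$. The algorithm stores the thresholds $\tau_q,\dots,\tau_r$ and the live particles of generation $q$, which we call *checkpoints*. A *sweep* recreates generation $r+1$ one particle at a time, by depth-first search from the checkpoints using (2). As in IPSMC, there are two passes.

**First sweep.** Accumulate the total weight $s_{r+1}$ and the estimate of $\pi_{r+1}(\phi)$. On leaving a particle, the search knows whether it is still live. It can therefore collect the new checkpoints.

**Second sweep.** Store the pooled arrivals in the window
$$
\big[(n-K/2)/s_{r+1},\ (n+K/2)/s_{r+1}\big],
$$
and count those before it. This identifies $T_n$ and $T_{n+1}$, and hence $\tau_{r+1}$. The initial threshold $\tau_0$ is found in the same way.

A sweep visits $O(n\ell)=O(n^2/K)$ particles. We will show that there are only $O(K)$ checkpoints.

### 4.3. Skipping dead branches

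Define the *load* of a live particle $z$ as the number of particles whose most recent live ancestor is $z$, counting $z$ itself. Call $z$ *heavy* if its generation is at least $q$, its lag exceeds $d$, and its load is at least $d^2$.

For each heavy particle, the algorithm stores its generation, its key, and the indices of its live children. Its state is not stored. At a heavy particle, the next two sweeps follow only the listed children. The table for the following generation is built during the first of these sweeps, as described in Section D of the Supplement.

### 4.4. Cost and exactness

We treat real arithmetic within a generation as exact. It requires $O(K)$ real numbers of scratch space, none of which are carried forward. If a threshold cannot be found or a budget is exceeded, the algorithm outputs $0$ from then on.

**Proposition 3.** *There is an absolute constant $C$ with the following property. Let $b,n,R,K,J$ be positive integers with $n,R\le2^b$ and $C\sqrt{bn}\le K\le J\le n$. Put $\Lambda=1+\log_2(J/K)$. The algorithm can be run with*
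$$
O(K)\text{ states},\qquad O(\Lambda J)\text{ words},\qquad O(\Lambda n^2/J)\text{ calls per generation}.
$$
*On every model with $|\ln w_r|\le2^b$ for all $r$, it can be coupled with standard SMC so that their estimates agree in all generations $1,\dots,R$ with probability at least $1-4/n^2$. The implied constants are absolute.*

The proof is in Sections C and D of the Supplement. The errors of the two algorithms differ by at most $16/n^2$. There are three consequences.

**The budget of IPSMC.** Take $J=K$, $n=\lfloor\sqrt{KN}\rfloor$ and $b=\lceil\log_2(NR)\rceil$. For $K\le N\le K^3/(C^4b^2)$, a memory of $O(K)$ states and words and a time of $O(N)$ calls are worth $\lfloor\sqrt{KN}\rfloor$ particles.

**Tightness of Proposition 1.** Keep $b=\lceil\log_2(NR)\rceil$. The hard models have states of $O(b)$ bits, so we may take $J=K\asymp S/b$ and $n\asymp\sqrt{KN}$. This gives error $O(\sqrt{b/(SN)})$ with $S$ bits and $N$ calls, provided that $N$ is at most a small constant times $S^3/b^5$. In this range, Proposition 1 is sharp up to a factor $O(\sqrt b)$.

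**Large particles.** Suppose that a state takes $B$ bits and $KB\le Jb$. Then the product of memory in bits and calls per generation is $O(b\Lambda^2n^2)$, which does not involve $B$ otherwise. The lower bound also holds for large $B$, since the hard states can be padded.

## 5. Discussion and extensions

In the worst case, standard SMC with small states already has a nearly optimal product of memory and time. Replaying seeds allows one to move along the curve $SN\approx n^2$, down to about $\sqrt n$ stored particles, but no online black-box method moves substantially below it.

This does not conflict with the empirical gains reported for IPSMC. Our hard models retain information for order $\sqrt{N/S}$ generations, and the bound says nothing about models that forget quickly. It also relies on an estimate being due in every generation, so it does not cover a single offline estimate. Finally, the constants are large, and we make no claim about practical speed.

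Two questions remain. One is to remove the logarithmic gap. The other is to find the tradeoff when memory holds fewer than about $\sqrt{bn}$ particles. Proposition 1 still applies there, but Proposition 3 does not.

# Supplement

## A. Standard SMC on the hard models

We use the usual martingale decomposition of the unnormalized particle estimate.

**Lemma 4.** *Consider a finite model with weights at least $1$. Fix $r$, and let $h_p(x)=\mathbb E[\prod_{j=p}^rw_j(X_j)\mid X_p=x]$. Suppose that $\sum_{p=1}^rh_p(X_p)\le H$ almost surely. If $n\ge2H$ and $\pi_r(f)=0$, then*
$$
\mathbb E\big[\pi_{r,n}(f)^2\big]\le2H\gamma_r(1)^2\|f\|_\infty^2/n.
$$

*Proof.* Let $Z_p=\prod_{j=1}^p\frac1n\sum_iw_j(x_{j,i})$, so that $1=Z_0\le Z_1\le\cdots\le Z_r$. For an arbitrary $f$, define $h_p^f$ as $h_p$ with the extra factor $f(X_r)$. Set
$$
M_0=\gamma_r(f),\qquad M_p=\frac{Z_{p-1}}n\sum_ih_p^f(x_{p,i}).
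$$
We have $h^f_{p-1}(x)=w_{p-1}(x)\,\mathbb E[h_p^f(X_p)\mid X_{p-1}=x]$. Hence $M_p$ is a martingale in the filtration $\mathcal F_p$ of the particle system, and $M_r=Z_r\pi_{r,n}(f)$.

Let $W_{p,i}$ be the total normalized weight of the generation-$r$ descendants of particle $(p,i)$. The same martingale with $f=1$, restricted to the descendants of this particle, gives
$$
Z_{p-1}h_p(x_{p,i})/n=\mathbb E[Z_rW_{p,i}\mid\mathcal F_p].
$$
The particles of generation $p$ are i.i.d. given $\mathcal F_{p-1}$. Therefore
$$
\mathbb E(M_p-M_{p-1})^2\le\frac{\|f\|_\infty^2}n\,\mathbb E\Big[\frac{Z_{p-1}^2}n\sum_ih_p(x_{p,i})^2\Big]
\le\frac{\|f\|_\infty^2}n\,\mathbb E\Big[Z_r^2\sum_iW_{p,i}h_p(x_{p,i})\Big].
$$
The sum $\sum_p\sum_iW_{p,i}h_p(x_{p,i})$ is a weighted average of $\sum_ph_p$ along ancestral lines. Each line is a possible path of the chain, so this sum is at most $H$. Thus
$$
\operatorname{Var}M_r\le(H/n)\|f\|_\infty^2\,\mathbb EZ_r^2.
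$$
Taking $f=1$ gives $\mathbb EZ_r^2\le2\gamma_r(1)^2$. If $\pi_r(f)=0$, then $\mathbb EM_r=0$ and $\pi_{r,n}(f)^2\le M_r^2$, which proves the claim. ∎

*Proof of Proposition 1(a).* The restart ignores the previous state, so it suffices to consider the first epoch.

If the counter is $0$, then $h_p\le2$: at most one hit remains, it has probability at most $1/L$, and it multiplies the weight by at most $L$. On a possible path with counter $c>0$, the hit has already occurred, so $h_p\le2^c$. Each positive counter value occurs at most once. We may therefore take $H=2\cdot3L+2L=8L$.

Also $\gamma_r(1)\le3/2$, and $f=\phi-\pi_r(\phi)$ satisfies $\|f\|_\infty^2\le4/L$. For $n\ge16L$, Lemma 4 gives error at most $144/n$. For $n<16L$, the error is at most $4/L<64/n$. ∎

## B. The lower bound

Draw the parameters of an epoch independently and uniformly, and fix one of its readout generations $r$. The parameters of earlier epochs may be independent random variables or fixed values. Write $\chi=\chi_r$. Let $\Omega$ consist of the tape, the parameters of earlier epochs, and the vectors $\chi_p$ with $p<r$.

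The memory $\mu\in\{0,1\}^S$ at the start of generation $r$ is a function of $\Omega$, $\theta$ and the locations. It does not depend on $\chi$.

During generation $r$, give the algorithm $\Omega$ and $\chi$ for free. Each call can then be answered with at most one *probe* $(u,t,v)$. A probe returns $\theta_u$ if $(t,v)=(t_u,v_u)$, and returns a blank otherwise. Let $Q$ be the number of distinct probes in generation $r$. Let $D\subseteq[m]$ be the set of labels whose signs they return.

**Lemma 5.** $\mathbb E|D|\le S+5\,\mathbb EQ/L^2$.

*Proof.* Ignore repeated probes. Call a probe *early* if it is among the first $L^2/2$ probes of its label. Let $E$ be the number of successful early probes. At most $2Q/L^2$ labels receive a probe that is not early, so $|D|\le E+2Q/L^2$.

Condition on $(\Omega,\theta,\chi)$, and run generation $r$ from a fixed string $\mu'$ in place of the true memory. This run makes at most $mL^2$ distinct probes, whether or not it halts. Denote its counts by $E_{\mu'}$ and $Q_{\mu'}$.

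The locations are independent and uniform. Given the previous answers, an early probe therefore succeeds with probability at most $2/L^2$. Since $1+2/L^2\le e^{2/L^2}$, induction over the probes gives
$$
\mathbb E\big[2^{E_{\mu'}}e^{-2Q_{\mu'}/L^2}\big]\le1.
$$
The true run is one of these $2^S$ runs, so $\mathbb E[2^Ee^{-2Q/L^2}]\le2^S$. Jensen's inequality gives $\mathbb EE\le S+3\,\mathbb EQ/L^2$. ∎

The algorithm may choose its probes after seeing $\chi$. The following rectangle bound handles this dependence.

**Lemma 6.** *Let $\theta$ and $\chi$ be independent and uniform on subsets of $\{\pm1\}^m$ with densities $e^{-\Delta_1}$ and $e^{-\Delta_2}$. For every function $g$,*
$$
\mathbb E\big(\langle\theta,\chi\rangle-g(\chi)\big)^2\ge m/2-10(\Delta_1+\Delta_2).
$$

*Proof.* Let $X$ be uniform on a subset of density $e^{-\Delta}$, and let $U$ be uniform on the whole cube. For every function $\psi$, Jensen's inequality gives
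$$
\mathbb E\psi(X)\le\Delta+\ln\mathbb Ee^{\psi(U)}. \tag{3}
$$
Recall that $\mathbb Ee^{\langle a,U\rangle}\le e^{|a|^2/2}$. Taking $\psi(x)=\langle\mathbb EX,x\rangle$ in (3) yields $|\mathbb EX|^2\le2\Delta$.

Next let $0\preceq P\preceq I$, let $B=(I-P)/4$, and let $\zeta$ be a standard Gaussian vector. Then
$$
\mathbb Ee^{U^\top BU/2}=\mathbb Ee^{\langle B^{1/2}\zeta,U\rangle}\le\mathbb Ee^{\zeta^\top B\zeta/2}=\det(I-B)^{-1/2}\le e^{\operatorname{tr}B/2+m/32}.
$$
The last step uses $-\ln(1-x)\le x+x^2$ on $[0,1/4]$. Apply (3) to $\psi(x)=x^\top Bx/2$, and use $|X|^2=m$, to obtain
$$
\mathbb E[X^\top PX]\ge\operatorname{tr}P-m/4-8\Delta. \tag{4}
$$

Let $\Sigma=\operatorname{Cov}(\theta)$ and $G=\mathbb E[\chi\chi^\top]$. The error in the lemma is at least $\mathbb E[\chi^\top\Sigma\chi]=\operatorname{tr}(\Sigma G)$. Obtain $P_1$ from $G$ by truncating its eigenvalues at $1$. Let $P_0$ project onto the eigenspaces of $G$ with eigenvalue below $1$. By (4) applied to $\chi$,
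$$
\operatorname{tr}P_1=m-\operatorname{tr}P_0+\operatorname{tr}(P_0G)\ge3m/4-8\Delta_2.
$$
By (4) applied to $\theta$,
$$
\operatorname{tr}(\Sigma G)\ge\operatorname{tr}(\Sigma P_1)\ge\mathbb E[\theta^\top P_1\theta]-|\mathbb E\theta|^2\ge\operatorname{tr}P_1-m/4-10\Delta_1.
$$
Combining the last two displays proves the lemma. ∎

**Lemma 7.** *If $m\ge800S$ and $\mathbb EQ\le mL^2/4000$, then the error in generation $r$, averaged over the parameters, is at least $1/(100mL)$.*

*Proof.* Let $\Pi=(\mu,D,(\theta_u)_{u\in D})$. This omits the positions of the probes, which is why its entropy is small.

Put $p_u=\mathbb P(u\in D)$. The variable $\theta_u\mathbf 1\{u\in D\}$ has entropy at most $p_u\ln(2e/p_u)$, in nats. This function of $p_u$ is concave and increasing on $[0,1]$. By Lemma 5, the average of the $p_u$ is at most $1/400$. Hence
$$
\mathrm{Ent}(\Pi)\le S\ln2+\frac m{400}\ln(800e)\le\frac m{40}.
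$$

Condition on $\Omega$ and all the locations. Then $\theta$ and $\chi$ are still independent and uniform. We claim that each level set of $\Pi$ is a product set, on which the output depends only on $\chi$.

Indeed, suppose that $(\theta,\chi)$ and $(\theta',\chi')$ give the same value of $\Pi$. The run on $(\theta',\chi)$ starts from the same memory as the run on $(\theta,\chi)$. Since $\theta$ and $\theta'$ agree on $D$, induction shows that these two runs make the same probes and receive the same answers. They therefore have the same $\Pi$ and the same output.

Apply Lemma 6 on each level set. There $\Delta_1+\Delta_2$ is minus the logarithm of the conditional probability of that set. Its average is a conditional entropy of $\Pi$, and so is at most $m/40$. Thus any rescaling of the output estimates $\langle\theta,\chi\rangle$ with error at least $m/4$. By (1), the error for $\pi_r(\phi)$ is at least $(m/4)/(25m^2L)$. ∎

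*Proof of Proposition 1(b).* Draw all parameters of all epochs independently and uniformly. Since $R\ge3L$, at least $L\lfloor R/(3L)\rfloor\ge R/6$ of the first $R$ generations are readout generations. At most $R/12$ generations have more than $12N$ expected calls.

Our choice of $m$ and $L$ gives $12N\le mL^2/4000$. So Lemma 7 applies to at least $R/12$ generations. Since $mL<12800\sqrt{SN}$, the error averaged over time and models is at least
$$
\frac1{1200\,mL}\ge\frac{c_0}{\sqrt{SN}}.
$$
Some model has at least this average error. ∎

*Proof of Corollary 2.* List the pairs $N\ge S\ge1$ so that each occurs infinitely often. Concatenate the corresponding epochs, with independent uniform parameters. After its restart, each epoch's simulator acts as the identity on states outside its own state space. Part (a) holds for every realization, by Section A.

Fix an algorithm and a pair $(S,N)$ whose limits it respects. Let $e_r\in[0,4]$ be its error given the model. Let $\mathcal H_k$ be generated by the parameters of the first $k$ epochs. By Lemma 7,
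$$
\mathbb E[e_r\mid\mathcal H_k]\ge c_0/\sqrt{SN}
$$
in every readout generation of a later epoch assigned to $(S,N)$. The reverse Fatou lemma gives $\mathbb E[\limsup_re_r\mid\mathcal H_k]\ge c_0/\sqrt{SN}$. Letting $k\to\infty$, martingale convergence gives $\limsup_re_r\ge c_0/\sqrt{SN}$ almost surely. Intersect these countably many events. ∎

## C. Live and dead branches

We first prove an inequality for branching with fixed thresholds. The words *live* and *load* have the meanings given in Section 4.

**Lemma 8.** *Grow a forest from finitely many given roots at level $q$ down to level $r$. Nodes reproduce independently. The states of a node's children form a Poisson process whose finite intensity depends on that node's level and state. Fix $q\le k\le r$. Let $M$ be the number of nodes, and let $A$ be the number of live nodes at level $k$. For $0<\varepsilon\le1$ and $\lambda>0$,*
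$$
\mathbb E\exp\Big(\frac\varepsilon2\sum_{\substack{z\text{ live}\\ \text{level}(z)<k}}\big(1-e^{-\lambda\,\mathrm{load}(z)}\big)-2\varepsilon^2\lambda M-A\Big)\le1.
$$

*Proof.* Give every node an independent Poisson$(\lambda)$ number of marks. Call a live node at a level less than $k$ *touched* if some node counted in its load has a mark.

For a node at level at most $k$, let $\rho$, $\sigma$ and $A'$ count the marks, the touched nodes and the live level-$k$ nodes in its subtree. Put $t=2\varepsilon^2$ and
$$
X=(1+\varepsilon)^\sigma\,2^{-A'}e^{-t\rho}.
$$
If the node is dead, meaning not live, then $X=e^{-t\rho}$. Given its level and state, define
$$
y=1-\mathbb E[X;\text{dead}],\qquad v=\mathbb E[X;\text{dead},\rho\ge1],\qquad g=\mathbb E[X;\text{live}].
$$
We prove by backward induction on the level that
$$
2g+tv\le y. \tag{5}
$$

At level $k$, we have $2g\le\mathbb P(\text{live})$ and $y=\mathbb P(\text{live})+\mathbb E[1-e^{-t\rho};\text{dead}]$. So (5) follows from $1-e^{-t\rho}\ge te^{-t\rho}$ for $\rho\ge1$.

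Now take a node at a level less than $k$. Regard each of its own marks as an extra dead child with $\rho=1$. Such a child has $(y,v,g)=(1-e^{-t},e^{-t},0)$, which satisfies (5). Let $Y,V,G$ be the integrals of the children's values of $y,v,g$ against their intensity. By induction, $2G+tV\le Y$. Let $U$ be the mean number of live children.

The live and dead children, together with their subtrees, form independent Poisson processes. The exponential formula gives the following.

- The product of $X$ over dead children has mean $e^{U-Y}$. The event that none of them has $\rho\ge1$ contributes $e^{U-Y-V}$ to this mean.
- There is no live child with probability $e^{-U}$. The complementary event contributes $e^{-U}(e^G-1)$ to the mean product of $X$ over live children.

The node is touched exactly when it has a live child and a dead child with $\rho\ge1$. With $\alpha=e^G-1$ and $\beta=1-e^{-V}$, its own values are therefore
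$$
y=e^{-Y}(e^Y-1),\qquad v=e^{-Y}\beta,\qquad g=e^{-Y}\alpha(1+\varepsilon\beta).
$$
Since $V\ge\beta+\beta^2/2$,
$$
e^Y-1\ \ge\ (1+\alpha)^2e^{tV}-1\ \ge\ 2\alpha+t\beta+\alpha^2+\varepsilon^2\beta^2\ \ge\ 2\alpha(1+\varepsilon\beta)+t\beta.
$$
This proves (5).

In particular, $\mathbb EX=1-y+g\le1$ at each root, and the product over the roots has mean at most $1$. Given the unmarked forest, the expected number of marks is $\lambda M$. A live node $z$ at a level less than $k$ is touched with probability $1-e^{-\lambda\,\mathrm{load}(z)}$. Apply Jensen's inequality over the marks, and use $\ln(1+\varepsilon)\ge\varepsilon/2$ and $\ln2\le1$. ∎

To transfer this to SMC, consider the *ideal system*. In it, every potential descendant of $x_0$ has its own independent record, and each generation is formed from the first $n$ pooled arrivals. This system has exactly the law of standard SMC.

Let $\mathcal E_r$ be the event that $[T_n,T_{n+1})$ meets $\mathcal G$ in each of the generations $0,\dots,r-1$. After generation $r$, let $A_L$ be the number of live particles at lag $L$, with $A_L=0$ for $L>r$. Note that $A_L$ is nonincreasing in $L$.

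**Lemma 9.** *Assume the hypotheses of Proposition 3 with $C$ large, and fix $r\ge1$. On $\mathcal E_r$, outside an event of probability at most $2^{-3b}$, the following hold for all powers of two $a\le L\le\ell$:*

*(a) $A_L\le1537\,n/L$;*

*(b) at most $6176\,n/a$ live particles with lag in $(L,2L]$ have load at least $a^2$.*

*Proof.* Both claims are trivial for $L>r$. For $L\le r$, condition on generation $\max(0,r-2L)$. Each fixed choice of grid thresholds from there to generation $r$ defines, through (2), a forest as in Lemma 8. There are at most $2^{16bL}$ choices. On $\mathcal E_r$, one of them gives the actual forest, which has at most $3Ln$ nodes.

Use Lemma 8 with $k=r-L$, Markov's inequality, and a union bound over these choices. For fixed $(\varepsilon,\lambda)$, we obtain on $\mathcal E_r$ that
$$
\sum_{\substack{z\text{ live}\\ L<\text{lag}(z)\le2L}}\big(1-e^{-\lambda\,\mathrm{load}(z)}\big)\le12\varepsilon\lambda Ln+\frac2\varepsilon\Big(A_L+\frac nL\Big), \tag{6}
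$$
outside an event of probability at most $2^{16bL}e^{-n/L}$.

Since $L<2n/K$ and $K^2\ge C^2bn$, we have $n/L\ge C^2bL/4$. For large $C$, this probability is at most $2^{-6b}$. We will use at most $(b+1)(b+2)\le2^{3b}$ triples $(L,\varepsilon,\lambda)$, so we may assume (6) for all of them.

For (a), put $\alpha_L=LA_L/n$. Then $\alpha_L\le16$ for $L\le16$. For $L\ge16$, take $\lambda=1$ and $\varepsilon=16/L$. The left side of (6) is at least $LA_{2L}/2$, so
$$
\alpha_{2L}\le768+(\alpha_L+1)/2.
$$
By induction, $\alpha_L\le1537$.

For (b), take $\lambda=a^{-2}$ and $\varepsilon=a/L$. By (a), the right side of (6) is at most $3088\,n/a$. Each particle with load at least $a^2$ contributes more than $1/2$ to the left side. ∎

## D. Proof of Proposition 3

**Keys.** Until two particles in one generation share a key, all the records used are independent. Up to that time, the keyed system can be coupled to equal the ideal system. A collision has probability at most $n^22^{-5b}\le2^{-3b}$ per generation.

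**Thresholds.** The numbers of arrivals before the window, up to its right end, and inside it are Poisson. Their means are $n-K/2$, $n+K/2$ and $K$. A one-sided deviation of $x$ from a Poisson mean $\nu$ has probability at most $\exp(-x^2/(2(\nu+x)))$. So the window contains $T_n$ and $T_{n+1}$, and at most $2K$ arrivals in all, except with probability
$$
3e^{-K^2/(16n)}\le2^{-3b}.
$$

The bound on the weights places the window within the range of $\mathcal G$. The variable $\ln(T_{n+1}/T_n)$ is exponential with rate $n$. It therefore exceeds the grid spacing $2^{-4b}$, except with probability at most $2^{-3b}$.

Together with Lemma 9, these exceptions have total probability at most $4R\,2^{-3b}\le4/n^2$. Assume from now on that none occurs. It remains to check that the algorithm maintains its data within the stated budgets.

**Stored data.** After generation $r$, we have $r-q<2\ell$, and either $q=0$ or $r-q\ge\ell$. Hence there are at most $\max(1,A_\ell)=O(K)$ checkpoints. There are at most $2\ell=O(K)$ thresholds.

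The lags in $(d,2\ell]$ are covered by the intervals $(L,2L]$, where $L$ is a power of two between $d$ and $\ell$. There are at most $2\Lambda$ such intervals. By Lemma 9(b) with $a=d$, there are $O(\Lambda n/d)$ heavy particles.

Every live particle of positive lag has a live child. Sum the number of live children minus one over all live particles with generation at least $q$ and lag greater than $d$. This sum telescopes and is at most $A_d=O(n/d)$. The table therefore has $O(\Lambda n/d)=O(\Lambda J)$ entries.

**Calls.** Every ancestor of a particle in generation $r+1$ is live after generation $r$. So a sweep reaches all $n$ new particles. It also visits at most $(d+1)n$ particles of lag at most $d$.

Charge each other visited particle to its most recent live ancestor $z$, possibly itself. Then $z$ has lag in $(d,2\ell]$. Its charge is $1$ if it is heavy, and at most $\mathrm{load}(z)<d^2$ otherwise. By Lemma 9(b), the total charge is at most
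$$
\sum_z\min(\mathrm{load}(z),d^2)\le\sum_{d\le L\le\ell}\ \sum_{a\le d}4a^2\cdot\frac{6176\,n}a=O(\Lambda nd),
$$
where $L$ and $a$ range over powers of two. Each visit needs at most two calls. The two sweeps thus cost $O(\Lambda n^2/J)$ calls.

**Updating the table.** Let $z$ be live after generation $r+1$, and consider the set of particles counted in its new load. There are two cases.

- The set contains no previously heavy particle. Then the sweep visits the whole set and counts it.
- The set contains a previously heavy particle, possibly $z$. Then the sweep meets a topmost one, $z'$. The set includes every particle counted in the old load of $z'$, so the new load of $z$ is at least $d^2$.

In both cases, the sweep knows on leaving $z$ whether $z$ is now heavy. This needs one counter and one flag per stack frame.

The stack holds at most $2\ell+1=O(K)$ states. For each stack particle of lag greater than $d$, the sweep also lists the live children that it has finished exploring. These children root disjoint subtrees, each containing a live particle of lag $d$. The lists therefore have at most $A_d=O(J)$ entries in total, with lags now measured from generation $r+1$.

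By induction on $r$, no budget is exceeded, and every sweep recreates the corresponding generation of the ideal system. The estimates therefore equal those of standard SMC. ∎
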